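\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\mathrm{tr}}

\title{Weighted Spatial Sign based Sparse Linear Discriminant Analysis\\ with the Exact Minimax Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the minimax excess misclassification rate of sparse linear discriminant analysis (LDA) for high-dimensional elliptical data, including its leading constant. We propose a classifier, named WSLDA, that attains this value up to a factor arbitrarily close to one. It requires no moment condition and adapts to the radial law, the sparsity and the scatter matrix, which may be any well-conditioned matrix. A matching lower bound holds for all classifiers, for every normal scale mixture, and locally around every such scatter matrix. In the sparse regime of Zhuang and Feng (2025), WSLDA runs in polynomial time and improves their bound on the relative excess error by a factor of order $\sqrt{\log p/n}$.
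\end{abstract}

\section{Introduction}

Classification problems in genomics, imaging and finance often have more variables than observations. Classical LDA can then be no better than guessing \citep{BL04}, and some structure must be assumed. \citet{Shao11} took the covariance matrix and the mean difference to be sparse. \citet{CL11} and \citet{Mai12} required sparsity only of the discriminant direction, which they estimated directly. For Gaussian data with $n$ observations, $p$ variables, an $s$-sparse direction and fixed separation, \citet{CZ19} showed that the minimax excess error has order $s\log p/n$. Their upper and lower bounds differ by unspecified constants.

These procedures use sample moments and are unreliable under heavy tails. For elliptical populations, spatial signs offer a remedy; see \citet{LF25} and the monograph \citet{Feng26}. The work closest to ours is \citet{ZF25}. Their SSLDA rule inserts spatial medians and the spatial sign covariance matrix into the program of Cai and Liu. Let $R_n$ be the conditional error of a trained rule, $R$ the error of Fisher's rule, and $\Delta$ the Mahalanobis distance between the classes. In the sparse case their Theorem 3.2 states that
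\begin{equation}\label{old}
\frac{R_n}{R}-1=O\Big(s\Delta^2\sqrt{\frac{\log p}{n}}\Big)
\quad\text{if}\quad s\Delta^2=o\Big(\sqrt{\frac{n}{\log p}}\Big),\quad n=o(p\log p),
\end{equation}
provided the inverse radius of an observation is sub-Gaussian.

Even the correct order in $(n,p,s)$ would not tell us what heavy tails cost, or whether a robust rule uses the data efficiently. These are questions about the leading constant. Such constants are known for sparse normal means \citep{DJ94} and for regression with isotropic Gaussian design \citep{SC16,Guo24}. Elliptical LDA has two further difficulties. The radial law is unknown, and it affects the estimation of location and of scatter differently. Also, the variables are correlated, which is known to worsen the constant of $\ell_1$ penalization in regression \citep{Bellec18}.

We show that the exact answer is
\begin{equation}\label{En}
\cE_n=\frac{\psi(\Delta/2)}{2\Delta}\,v_n\,s\log\frac ps,
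\qquad v_n=\frac{\Delta^2}{n}+\frac1{\cI}\Big(\frac1{n_1}+\frac1{n_2}\Big).
\end{equation}
Here $n_1,n_2$ are the class sizes and $\psi$ is the standardized marginal density. The quantity $\cI=E\rho^{-2}\in(0,\infty]$ is the inverse second moment of the limiting normalized radius $\rho$. Our contributions are the following.
\begin{itemize}
\item We construct a rule with $R_n-R\le(1+C\epsilon)\cE_n$ with probability tending to one, for any small $\epsilon$. No moment of the radius or of its inverse is assumed.
\item As a consequence, $R_n/R-1=O(s\Delta^2\log p/n)$, on a wider range of $(n,p,s)$ than in \eqref{old}. The rule runs in polynomial time when $s^2\log p=o(n)$, which covers the whole range of \eqref{old}.
\item For every normal scale mixture, no rule can guarantee $R_n-R\le(1-\epsilon)\cE_n$ when $s\to\infty$. This holds even if the mixing law is known and the scatter matrix is known up to $o(1)$.
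\end{itemize}

Several ingredients are borrowed. Inverse norm weights for spatial signs come from location testing \citep{FLM21,Huang23}. Iterated screening follows \citet{FL08} and \citet{StOMP}, and refitting on fresh data follows \citet{WR09}. The idea that screened variables split into small components of a dependence graph is due to \citet{JJ12} and \citet{JZZ14}; here neither a sparse Gram matrix nor a random support is assumed. The step-up thresholds are modelled on \citet{ABDJ06}. The prior with one spike per group, used in the lower bound, is standard for sparse normal means.

Section~\ref{sec:method} defines WSLDA and Section~\ref{sec:theory} states the theorems. Section~\ref{sec:ex} evaluates the constant for common distributions, and Section~\ref{sec:disc} discusses limitations. All proofs are in the supplementary material.

\emph{Notation:} We write $\|x\|_M^2=x'Mx$. The vector $x_A$ equals $x$ on the set $A$ and zero elsewhere. The map $H_t$ sets to zero all coordinates of absolute value at most $t$. For a matrix, $\|M\|_{\op}$ and $\|M\|_F$ are the operator and Frobenius norms, and $\|M\|_{[r]}$ is the maximum of $x'My$ over $r$-sparse unit vectors $x,y$. Splitting supports gives $\|M\|_{[rs]}\le r\|M\|_{[s]}$ for positive integers $r,s$. We abbreviate ``with probability tending to one'' to w.h.p., and put $\ell_n=\sqrt{\log p/n}$.

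\section{Robust Classification Method}\label{sec:method}

We observe independent samples of sizes $n_1$ and $n_2$, with $n=n_1+n_2$, distributed as
\[
X=\mu_1+\tau\sqrt p\,\Lambda^{1/2}u,\qquad Y=\mu_2+\tau\sqrt p\,\Lambda^{1/2}u .
\]
Here $u$ is uniform on the unit sphere of $\mathbb R^p$, $\tau>0$ is independent of $u$, and $\tr(\Lambda)=p$. Put $\delta=\mu_1-\mu_2$, $\gamma^*=\Lambda^{-1}\delta$ and $\Delta=\|\gamma^*\|_\Lambda$. Let $\Psi$ and $\psi$ be the distribution function and density of one coordinate of $\tau\sqrt p\,u$.

A new observation comes from each class with probability $1/2$. Fisher's rule has error $R=\Psi(-\Delta/2)$, which is the Bayes error when the density generator is decreasing. The spatial sign is $U(x)=x/\|x\|_2$.

The method uses an accuracy level $\epsilon\in(0,1/4]$, the bound $c_0$ of Section~\ref{sec:theory}, and constants $C_1,N,k,\theta$. Split each class into three parts:
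\begin{itemize}
\item a pilot fold, with a fraction $\epsilon$ of the data;
\item a main fold, numbered $0$, with a fraction $1-2\epsilon$;
\item equal folds numbered $1,\dots,2N+2$, which share the rest.
\end{itemize}
If a program below is infeasible, the output is arbitrary.

\emph{Step 1 (pilot).} On the pilot fold, let $\tilde\mu_1,\tilde\mu_2$ be the coordinatewise medians and $\tilde\delta=\tilde\mu_1-\tilde\mu_2$. Let $\hat S$ be the average of $U(X_{2i}-X_{2i-1})U(X_{2i}-X_{2i-1})'$. Set $\lambda=\ell_n\|H_{C_1\ell_n}(\tilde\delta)\|_2$ and compute a variant of SSLDA,
\[
\bar\gamma\in\arg\min\{\|\gamma\|_1:\ \|p\hat S\gamma-\tilde\delta\|_\infty\le C_1\lambda\},\qquad \tilde\gamma=H_\lambda(\bar\gamma).
\]
Among symmetric matrices with spectrum in $[c_0^{-1},c_0]$, let $M$ minimize
\begin{equation}\label{M}
\max_{1\le r\le\bar r}r^{-1/2}\|M-p\hat S\|_{[r]}.
\end{equation}
The \emph{fast version} takes $\bar r=1$, so that \eqref{M} is a semidefinite program. The \emph{full version} takes $\bar r=\min(p,\lfloor n/\log p\rfloor)$. The two versions differ in nothing else.

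\emph{Step 2 (weighted scores).} Consider another fold, with observations $Z_i$ and labels $y_i\in\{1,2\}$. Put $d_i=\|Z_i-\tilde\mu_{y_i}\|_2^2/p$ and let $\hat c$ solve
\begin{equation}\label{QP}
\min_c\sum_i d_ic_i^2\quad\text{subject to}\quad\sum_{y_i=1}c_i=1,\quad\sum_{y_i=2}c_i=-1,\quad\sum_ic_i\,\tilde\gamma'Z_i=0 .
\end{equation}
The score of the fold is $T=\sum_i\hat c_iZ_i$. Let $T_0,\dots,T_{2N+1}$ be the scores of folds $0,\dots,2N+1$, and let $\hat\sigma^2$ be the minimum in \eqref{QP} for the main fold.

Without the last constraint, $T$ would estimate $\delta$ by correcting each $\tilde\mu_y$ with spatial signs weighted by inverse norms. The last constraint removes the pilot direction, so that $T$ estimates $\Lambda\beta$, where
\begin{equation}\label{beta}
\beta=\gamma^*-a\tilde\gamma,\qquad a=\tilde\gamma'\delta/\|\tilde\gamma\|_\Lambda^2 .
\end{equation}
The remaining steps estimate $\beta$. For a set $A$, let $L_A$ be $(M_{AA})^{-1}$ padded with zeros to size $p\times p$.

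\emph{Step 3 (screening).} Let $\cC_0$ be the support of $\tilde\gamma$. For $t=1,\dots,N$ put
\[
\cC_t=\cC_{t-1}\cup\{j:|(T_t-ML_{\cC_{t-1}}T_t)_j|>\lambda/N\},
\]
and write $\cC=\cC_N$.

\emph{Step 4 (block tests).} Join $j\ne l$ by an edge when $|M_{jl}|>\theta$. The connected components of the graph induced on $\cC$ are called blocks. Write $M_{\cC\cC}=D+W$, where $D$ is the block diagonal part, and pad both matrices with zeros. A block $A$ is \emph{regular} if
\[
|A|\le k,\qquad A\cap\cC_0=\emptyset,\qquad \|W_{A\cC}\|_F^2\le\theta .
\]
Let $F_0$ be the union of the other blocks. Order the statistics $Q_A=\|(L_\cC T_0)_A\|_M$ of the regular blocks as $Q_{(1)}\ge Q_{(2)}\ge\cdots$, and set
\[
q_i=(1+\epsilon)\hat\sigma\sqrt{2\log(p/i)}+\epsilon\lambda,\qquad \hat\imath=\max\{i:Q_{(i)}>q_i\},
\]
with $\max\emptyset=0$. Let $F_1$ be the union of $F_0$ and the first $\hat\imath$ regular blocks.

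\emph{Step 5 (completion).} Many weak correlations can add up, and this step accounts for them. For $t=1,\dots,N$, form $F_{t+1}$ by adding to $F_t$ every block that contains an index $j$ with
\[
\big|\big(W(L_\cC T_{N+t})_{F_t^c}\big)_j\big|>\lambda/N .
\]

\emph{Step 6 (classification).} Put $F=F_{N+1}$, $\hat\beta=L_FT_{2N+1}$ and $\hat\gamma=\tilde\gamma+\hat\beta$. Let $\hat t$ be the midpoint of the two class medians of $\hat\gamma'Z_i$ in fold $2N+2$. WSLDA assigns $Z$ to class 1 if $\hat\gamma'Z\ge\hat t$.

The fast version needs one linear program, one semidefinite program (accuracy $\ell_n$ suffices) and elementary linear algebra. It therefore runs in polynomial time.

\section{Theoretical Results}\label{sec:theory}

We consider any sequence of models with $n,p\to\infty$ that satisfies the following conditions for a constant $c_0\ge2$.
\begin{itemize}
\item[(C1)] The ratio $n_1/n_2$ and the eigenvalues of $\Lambda$ lie in $[c_0^{-1},c_0]$, and $\Delta\ge c_0^{-1}$.
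\item[(C2)] $\tau$ converges in distribution to a variable $\rho$ with values in $(0,\infty)$, and $P(\rho<c_0)>1/2$.
\item[(C3)] $\|\gamma^*\|_0\le s\le p^{1-1/c_0}$, $\ s\Delta^2\log p=o(n)$, and $n=o(sp\log p)$.
\item[(C4)] $|\psi'(t)|=O(t\psi(t))$ uniformly for $\Delta/4\le t\le\Delta$.
\end{itemize}
Condition (C1) is the usual one. Condition (C2) replaces the moment and sub-Gaussian conditions of \citet{ZF25}. It holds, for large $c_0$, for every normal scale mixture
\begin{equation}\label{mix}
X=\mu_1+\rho\Lambda^{1/2}G,\qquad Y=\mu_2+\rho\Lambda^{1/2}G,\qquad G\sim N(0,I_p),
\end{equation}
where $\rho>0$ has a fixed law and is independent of $G$. The conditions in \eqref{old} imply both (C3) and $s^2\log p=o(n)$.

Condition (C4) is automatic in two cases.
\begin{itemize}
\item \emph{Bounded $\Delta$.} We have $\psi(t)=E\{\tau^{-1}f_p(t/\tau)\}$, where $f_p(x)\propto(1-x^2/p)_+^{(p-3)/2}$. The function $x^2|f_p'(x)|$ is bounded uniformly in $p\ge7$, so $|\psi'(t)|\le C/t^2$. By (C2), $\psi$ is bounded below on compact subsets of $(0,\infty)$.
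\item \emph{Model \eqref{mix}, with any $\Delta$.} Here $-\psi'(t)/\{t\psi(t)\}$ is the mean of $\rho^{-2}$ under the law of $\rho$ tilted by $\rho^{-1}e^{-t^2/(2\rho^2)}$. This mean is finite and nonincreasing in $t>0$.
\end{itemize}

Let $v_n$ and $\cE_n$ be given by \eqref{En}, with $1/\infty=0$.

\begin{theorem}\label{th1}
Fix $\epsilon\in(0,1/4]$. There are constants $C_1,N,k,\theta$, depending only on $(c_0,\epsilon)$, such that under (C1)--(C3) the full version satisfies, w.h.p.,
\[
\|a\hat\gamma-\gamma^*\|_\Lambda^2\le(2+C\epsilon)\,v_n\,s\log(p/s).
\]
Here $a$ is the scalar in \eqref{beta}, $a\to1$ in probability, and $C$ depends only on $c_0$. The same holds for the fast version if $s^2\log p=o(n)$.
\end{theorem}

\begin{theorem}\label{th2}
Under the assumptions of Theorem~\ref{th1} and (C4), w.h.p.,
\[
R_n-R\le(1+C\epsilon)\,\cE_n,\qquad\text{and in particular}\qquad \frac{R_n}{R}-1=O\Big(\frac{s\Delta^2\log p}{n}\Big).
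\]
\end{theorem}

\begin{theorem}\label{th3}
Consider model \eqref{mix} with any fixed, known law of $\rho$. Let $\Lambda_0$, $\Delta_0$, $n_1$, $n_2$ and $s$ be any sequences that satisfy (C1) and the growth conditions in (C3), with $\tr(\Lambda_0)=p$ and $s\to\infty$. For each $\epsilon\in(0,1/4)$ there are finite sets $\Theta_n$ of triples $(\mu_1,\mu_2,\Lambda)$ on which, uniformly,
\[
\|\gamma^*\|_0\le s,\qquad\|\Lambda-\Lambda_0\|_{\op}\to0,\qquad\Delta^2-\Delta_0^2\to0,
\]
and such that
\[
\inf_{\text{rules}}\ \max_{\Theta_n}\ P\{R_n-R>(1-4\epsilon)\,\cE_n\}\to1 .
\]
The infimum is over all classification rules, linear or not.
\end{theorem}

In Theorem~\ref{th3} the law of $\rho$ fixes the scale of $\Lambda$, and $\tr(\Lambda)/p\to1$. Rescaling to $\tr(\Lambda)=p$ preserves $R$, $\Delta\psi(\Delta/2)$ and the limit $\rho$, so it changes $\cE_n$ by a factor $1+o(1)$. Theorem~\ref{th2}, with a larger $c_0$, thus applies to every sequence drawn from $\Theta_n$, and hence uniformly on $\Theta_n$.

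Since $\epsilon$ is arbitrary, $\cE_n$ is the exact asymptotic minimax excess error in probability. To first order, not knowing the radial law costs nothing, and the correlation structure does not enter.

\section{Examples}\label{sec:ex}

The table gives $1/\cI$ for the four families simulated by \citet{ZF25} and for the multivariate Laplace law. For comparison it lists the familiar high-dimensional variance factors of the spatial median, $(E\rho^{-1})^{-2}$, and of the sample mean, $E\rho^2$.

\begin{center}
\begin{tabular}{llccc}
\toprule
Distribution & $\rho^2$ & $1/\cI$ & $(E\rho^{-1})^{-2}$ & $E\rho^2$\\
\midrule
Normal & $1$ & $1$ & $1$ & $1$\\
$t_2$ & $2/\chi^2_2$ & $1$ & $4/\pi$ & $\infty$\\
Normal mixture & $1$ or $9$, with probabilities $0.8$, $0.2$ & $45/37$ & $225/169$ & $13/5$\\
Cauchy & $1/\chi_1^2$ & $1$ & $\pi/2$ & $\infty$\\
Laplace & standard exponential & $0$ & $1/\pi$ & $1$\\
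\bottomrule
\end{tabular}
\end{center}

Every $t$ law has $\cI=1$, so its factor $v_n$ equals the Gaussian one. For Cauchy data with $n_1=n_2$, formula \eqref{En} becomes
\[
\cE_n=\frac{2s\log(p/s)}{\pi\Delta n}.
\]
For the Laplace law, which the inverse moment conditions behind \eqref{old} exclude, the unknown locations contribute nothing to the leading term.

\section{Discussion and Limitation}\label{sec:disc}

The two terms of $v_n$ have separate origins. The term $\Delta^2/n$ is the price of the unknown scatter and is the same for all radial laws. The other term is the price of the unknown locations, and it is paid at the rate $1/\cI$.

The results are asymptotic. The tuning constants produced by the proof are conservative, and no numerical study is reported. We treat exact sparsity only, and our bounds hold with probability $1-o(1)$. In contrast, \citet{ZF25} also give an $\ell_1$ form of their bound and state probability $1-O(p^{-1})$.

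The lower bound is proved for normal scale mixtures. These realize every limit $\rho$ in (C2), but they do not exhaust the elliptical laws. We do not know whether the exact constant can be reached in polynomial time when $s\log p\ll n\ll s^2\log p$.

{\small
\begin{thebibliography}{99}
\bibitem[Abramovich et al.(2006)]{ABDJ06} F. Abramovich, Y. Benjamini, D. Donoho and I. Johnstone. Adapting to unknown sparsity by controlling the false discovery rate. \emph{Ann. Statist.} 34, 2006.
\bibitem[Bellec(2018)]{Bellec18} P. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230, 2018.
\bibitem[Bickel and Levina(2004)]{BL04} P. Bickel and E. Levina. Some theory for Fisher's linear discriminant function, `naive Bayes', and some alternatives when there are many more variables than observations. \emph{Bernoulli} 10, 2004.
\bibitem[Cai and Liu(2011)]{CL11} T. Cai and W. Liu. A direct estimation approach to sparse linear discriminant analysis. \emph{J. Amer. Statist. Assoc.} 106, 2011.
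\bibitem[Cai and Zhang(2019)]{CZ19} T. Cai and L. Zhang. High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. \emph{J. R. Stat. Soc. B} 81, 2019.
\bibitem[Donoho and Johnstone(1994)]{DJ94} D. Donoho and I. Johnstone. Minimax risk over $\ell_p$-balls for $\ell_q$-error. \emph{Probab. Theory Related Fields} 99, 1994.
\bibitem[Donoho et al.(2012)]{StOMP} D. Donoho, Y. Tsaig, I. Drori and J.-L. Starck. Sparse solution of underdetermined systems of linear equations by stagewise orthogonal matching pursuit. \emph{IEEE Trans. Inform. Theory} 58, 2012.
\bibitem[Fan and Lv(2008)]{FL08} J. Fan and J. Lv. Sure independence screening for ultrahigh dimensional feature space. \emph{J. R. Stat. Soc. B} 70, 2008.
\bibitem[Feng(2026)]{Feng26} L. Feng. High-dimensional data analysis for elliptically symmetric distributions. arXiv:2604.13944, 2026.
\bibitem[Feng et al.(2021)]{FLM21} L. Feng, B. Liu and Y. Ma. An inverse norm sign test of location parameter for high-dimensional data. \emph{J. Bus. Econom. Statist.} 39, 2021.
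\bibitem[Guo et al.(2024)]{Guo24} Y. Guo, S. Ghosh, H. Weng and A. Maleki. A note on the minimax risk of sparse linear regression. arXiv:2405.05344, 2024.
\bibitem[Huang et al.(2023)]{Huang23} X. Huang, B. Liu, Q. Zhou and L. Feng. A high-dimensional inverse norm sign test for two-sample location problems. \emph{Canad. J. Statist.} 51, 2023.
\bibitem[Ji and Jin(2012)]{JJ12} P. Ji and J. Jin. UPS delivers optimal phase diagram in high-dimensional variable selection. \emph{Ann. Statist.} 40, 2012.
\bibitem[Jin et al.(2014)]{JZZ14} J. Jin, C.-H. Zhang and Q. Zhang. Optimality of graphlet screening in high dimensional variable selection. \emph{J. Mach. Learn. Res.} 15, 2014.
\bibitem[Lu and Feng(2025)]{LF25} Z. Lu and L. Feng. Robust sparse precision matrix estimation and its application. arXiv:2503.03575, 2025.
\bibitem[Mai et al.(2012)]{Mai12} Q. Mai, H. Zou and M. Yuan. A direct approach to sparse discriminant analysis in ultra-high dimensions. \emph{Biometrika} 99, 2012.
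\bibitem[Shao et al.(2011)]{Shao11} J. Shao, Y. Wang, X. Deng and S. Wang. Sparse linear discriminant analysis by thresholding for high dimensional data. \emph{Ann. Statist.} 39, 2011.
\bibitem[Su and Cand\`es(2016)]{SC16} W. Su and E. Cand\`es. SLOPE is adaptive to unknown sparsity and asymptotically minimax. \emph{Ann. Statist.} 44, 2016.
\bibitem[Vershynin(2018)]{V18} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Wasserman and Roeder(2009)]{WR09} L. Wasserman and K. Roeder. High-dimensional variable selection. \emph{Ann. Statist.} 37, 2009.
\bibitem[Zhuang and Feng(2025)]{ZF25} D. Zhuang and L. Feng. Spatial sign based direct sparse linear discriminant analysis for high dimensional data. arXiv:2504.11117, 2025.
\end{thebibliography}}

\newpage
\appendix
\noindent{\Large Supplementary Material}

\section{Lemmas}

Assume the conditions of Theorem~\ref{th1}, and let $n$ be large. Constants $c,C$ depend only on $c_0$. Constants $K,K'$ may also depend on $\epsilon$, and $O(\cdot)$ may depend on all tuning constants. These are chosen in the order $C_1,N,k,\theta$. Let $\cS$ be the support of $\gamma^*$.

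By (C2), $\cI\ge1/(2c_0^2)$ and $P(\tau<c_0)\ge1/2$. Hence
\begin{equation}\label{basic}
\Delta^2/n\le v_n\le C\Delta^2/n,\qquad \Psi(t)-1/2\ge ct\quad(0\le t\le1).
\end{equation}
We use three standard facts; see Theorems 5.1.4, 4.6.1 and 2.8.1 of \citet{V18}.
\begin{itemize}
\item[(F1)] Let $u$ be uniform on the unit sphere of $\mathbb R^q$. If $f$ is 1-Lipschitz, then $P\{|f(u)-Ef(u)|>t\}\le2e^{-cqt^2}$. Also $Ee^{x'u}\le e^{\|x\|_2^2/(2q)}$, as comparison of even moments with those of a Gaussian shows.
\item[(F2)] A matrix with at most $n$ independent rows $\sqrt p\,u_i'$ has operator norm $O_p(\sqrt n+\sqrt p)$.
\item[(F3)] The mean of $m$ independent centered variables with sub-exponential norm at most $1$ exceeds $t$ in absolute value with probability at most $2e^{-cm\min(t^2,t)}$.
\end{itemize}

\begin{lemma}[Pilot]\label{pilot}
If $C_1$ is large enough, the following hold w.h.p.
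\begin{itemize}
\item[(i)] $\|\tilde\mu_y-\mu_y\|_\infty\le K\ell_n$ for $y=1,2$, and $cv_n\log p\le\lambda^2\le Cv_n\log p$.
\item[(ii)] $\|\tilde\gamma\|_0\le Ks$, and both $\|\tilde\gamma-\gamma^*\|_2$ and $\|\beta\|_2$ are at most $K\lambda\sqrt s$.
\item[(iii)] $\|M-\Lambda\|_{[s]}$ is at most $Ks\ell_n$ for the fast version, and at most $K\sqrt s\,\ell_n$ for the full version.
\end{itemize}
\end{lemma}

\begin{proof}
Hoeffding's inequality, \eqref{basic} and a union bound give $\|\tilde\mu_y-\mu_y\|_\infty\le K'\ell_n$. Take $C_1\ge4K'$. Every coordinate of $\tilde\delta$ that survives thresholding then has $|\tilde\delta_j|\le2|\delta_j|$, so
\[
\|\delta_\cS\|_2-2C_1\sqrt s\,\ell_n\le\lambda/\ell_n\le2\|\delta\|_2 .
\]
Since $\|\delta_\cS\|_2\ge\|\gamma^*\|_2/c_0$ and $\sqrt s\,\ell_n\to0$, we get $c\Delta\le\lambda/\ell_n\le C\Delta$. This proves (i).

The difference $X_2-X_1$ is elliptical and almost surely nonzero. Its sign is therefore distributed as $U(\Lambda^{1/2}u)$, and $\sqrt p\,U(\Lambda^{1/2}u)$ is sub-Gaussian with norm at most $C$.

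Let $\lambda_j$ be the eigenvalues of $\Lambda$. In their eigenbasis, $pE\hat S$ is diagonal with entries
\[
p\lambda_jE\Big\{G_j^2\Big/\sum_l\lambda_lG_l^2\Big\}=p\lambda_jE(1/V_j),
\]
where $V_j$ is $\sum_l\lambda_lG_l^2$ with $G_j^2$ replaced by an independent $\chi_3^2$ variable. Its mean is $m_j=p+2\lambda_j$. Also $E(V_j-m_j)^4=O(p^2)$ and $EV_j^{-2}=O(p^{-2})$. Thus
\[
E(1/V_j)=1/m_j+E\{(V_j-m_j)^2/(m_j^2V_j)\}=1/p+O(p^{-2}).
\]
It follows that $\|pE\hat S-\Lambda\|_{\op}\le C/p\le C\ell_n$, by (C3).

Apply (F3), with a $1/4$-net on each support of size $r$ and a union bound. For a constant $K'$ that does not depend on $C_1$, w.h.p.,
\begin{equation}\label{conc}
\|(p\hat S-\Lambda)\gamma^*\|_\infty\le K'\Delta\ell_n,\qquad
\|p\hat S-\Lambda\|_{[r]}\le K'\sqrt r\,\ell_n\quad\text{for all }r\le n/\log p .
\end{equation}
As $\Lambda$ is feasible in \eqref{M}, the triangle inequality gives (iii).

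For large $C_1$, \eqref{conc} makes $\gamma^*$ feasible in the linear program. Hence $h=\bar\gamma-\gamma^*$ satisfies $\|h\|_1\le2\sqrt s\|h\|_2$ and $h'p\hat Sh\le2C_1\lambda\|h\|_1$. Sort the coordinates of $h$ by size and cut them into groups of $s$. The Euclidean norms of the groups add up to at most $\|h\|_2+\|h\|_1/\sqrt s\le3\|h\|_2$. Therefore
\[
h'p\hat Sh\ge(c_0^{-1}-9K'\sqrt s\,\ell_n)\|h\|_2^2 ,
\]
which yields $\|h\|_2\le CC_1\lambda\sqrt s$. Part (ii) now follows from
\[
\|\tilde\gamma\|_0\le s+\|h\|_1/\lambda,\qquad\|\tilde\gamma-\gamma^*\|_2\le\|h\|_2+\lambda\sqrt s,\qquad\|\beta\|_\Lambda\le\|\gamma^*-\tilde\gamma\|_\Lambda .\qedhere
\]
\end{proof}

From now on we condition on the pilot fold and treat it as an arbitrary deterministic sequence satisfying Lemma~\ref{pilot}. A statement that holds w.h.p.\ for every such sequence also holds w.h.p.\ unconditionally. The vector $\beta$ is supported on $\cS\cup\cC_0$. Since $\lambda\sqrt s\to0$, we have
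\begin{equation}\label{acc}
|a-1|\le\frac{\|\gamma^*-\tilde\gamma\|_\Lambda}{\|\tilde\gamma\|_\Lambda}\to0,\qquad
\|M-\Lambda\|_{[r]}\to0\quad\text{whenever }r=O(s).
\end{equation}

\begin{lemma}[Weighted score]\label{score}
Consider a fold with a fixed fraction $\alpha$ of each class, and let $\hat\sigma^2$ be its minimum in \eqref{QP}. There are random elements $z$, $e$ and $\sigma>0$, depending on this fold only, such that
\[
T=\Lambda\beta+z+e,\qquad\|e\|_2=o_p(\lambda\sqrt s),\qquad
E(e^{x'z}\mid\sigma)\le e^{\sigma^2\|x\|_\Lambda^2/2}\quad\text{for all }x.
\]
Moreover $\sigma^2\le2v_n/\alpha$ always, $\sigma^2\le\{1+o_p(1)\}v_n/\alpha$, and $\hat\sigma/\sigma\to1$ in probability.
\end{lemma}

\begin{proof}
Write $Z_i=\mu_{y_i}+\tau_i\sqrt p\,\Lambda^{1/2}u_i$. With $u_*=\Lambda^{1/2}\tilde\gamma/\|\tilde\gamma\|_\Lambda$, decompose
\[
\sqrt p\,u_i=g_iu_*+\sqrt{p-g_i^2}\;u_i^\perp .
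\]
Let $\cF$ be generated by all $(\tau_i,g_i)$. The $u_i^\perp$ are independent, uniform on the unit sphere orthogonal to $u_*$, and independent of $\cF$.

Given the first two constraints in \eqref{QP}, the third reads $\sum_ic_i\tau_ig_i=-\tilde\Delta$, where $\tilde\Delta=a\|\tilde\gamma\|_\Lambda$ and $|\tilde\Delta|\le\Delta$. So the feasible set is $\cF$-measurable and almost surely nonempty. Every feasible $c$ satisfies
\begin{equation}\label{exact}
\sum_ic_iZ_i=\Lambda\beta+\Lambda^{1/2}\sum_ic_i\tau_i\sqrt{p-g_i^2}\;u_i^\perp .
\end{equation}

\emph{Replacing the weights.} Put $\omega_i=\tau_i^2+\|\tilde\mu_{y_i}-\mu_{y_i}\|_2^2/p$ and $\bar d_i=E(d_i\mid\cF)$. Given $\tau_i$, the ratio $d_i/\omega_i$ is a $C$-Lipschitz function of $u_i$ with mean one. Since $\|u_i-u_i^\perp\|_2\le2|g_i|/\sqrt p$, we have $|\bar d_i/\omega_i-1|\le C(1+|g_i|)/\sqrt p$. By (F1) and $\log n=o(p)$,
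\begin{equation}\label{weights}
\max_i\{|d_i/\omega_i-1|+|\bar d_i/\omega_i-1|\}=o_p(1),\qquad \mathrm{Var}(d_i\mid\cF)\le C\omega_i^2/p .
\end{equation}
Let $\bar c$ solve \eqref{QP} with $\bar d_i$ in place of $d_i$; it is $\cF$-measurable. Let $z$ be the last term of \eqref{exact} at $c=\bar c$, and set $\sigma^2=\frac p{p-1}\sum_i\omega_i\bar c_i^2$. The moment generating function bound follows from (F1) and $\tau_i^2\le\omega_i$. By \eqref{weights}, both $\sigma^2$ and $\hat\sigma^2$ equal $\{1+o_p(1)\}\min_c\sum_i\omega_ic_i^2$, the minimum being over feasible $c$.

\emph{Size of $\sigma$.} Fix $\kappa>0$ and put $w_i=(\tau_i^2+\kappa)^{-1}$. By Lemma~\ref{pilot}(i), $\omega_i\le1/w_i$. Let $x_i=\tau_ig_i$, with $w$-weighted class means $\bar x_1,\bar x_2$. Lagrange multipliers give
\[
\min_c\sum_i\frac{c_i^2}{w_i}=\frac1{\sum_{y_i=1}w_i}+\frac1{\sum_{y_i=2}w_i}
+\frac{(\tilde\Delta+\bar x_1-\bar x_2)^2}{\sum_iw_i(x_i-\bar x_{y_i})^2}.
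\]
The quantities $w_i$, $w_i\tau_i$ and $w_i\tau_i^2$ are bounded continuous functions of $\tau_i$. The variable $g_i$ is independent of $\tau_i$, with mean zero, variance one and bounded fourth moment. By (C2) and Chebyshev's inequality, the right side is at most
\[
\frac{1+o_p(1)}{\alpha}\left[\frac{n_1^{-1}+n_2^{-1}}{E\{1/(\rho^2+\kappa)\}}+\frac{\Delta^2}{nE\{\rho^2/(\rho^2+\kappa)\}}\right].
\]
As $\kappa\downarrow0$, the two expectations increase to $\cI$ and $1$. Since $v_n\ge c/n$, we obtain $\sigma^2\le\{1+o_p(1)\}v_n/\alpha$. This includes the case $\cI=\infty$.

\emph{The remainder.} The optimality conditions for $\hat c$ and $\bar c$ give
\[
\sum_id_i\hat c_i(\hat c_i-\bar c_i)=0=\sum_i\bar d_i\bar c_i(\hat c_i-\bar c_i).
\]
Thus $\sum_id_i(\hat c_i-\bar c_i)^2=\sum_i(\bar d_i-d_i)\bar c_i(\hat c_i-\bar c_i)$. Cauchy--Schwarz, \eqref{weights} and Markov's inequality given $\cF$ yield
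\[
\sum_id_i(\hat c_i-\bar c_i)^2\le\sum_i(d_i-\bar d_i)^2\bar c_i^2/d_i=O_p(\sigma^2/p).
\]
The remainder is $e=\Lambda^{1/2}\sum_i(\hat c_i-\bar c_i)\tau_i\sqrt p\,u_i$, and $\tau_i^2\le2d_i$ for all $i$ w.h.p. By (F2) and (C3),
\[
\|e\|_2^2=O_p\{v_n(1+n/p)\}=o_p(v_ns\log p)=o_p(\lambda^2s).
\]
Finally, the event $\sigma^2>2v_n/\alpha$ lies in $\cF$ and has vanishing probability. On it, absorb $z$ into $e$ and reset $z=0$ and $\sigma^2=2v_n/\alpha$.
\end{proof}

Write $z_t,e_t$ for these terms in fold $t$, and put $f=(\Lambda-M)\beta$. Then
\[
T_t=M\beta+f+e_t+z_t .
\]
By \eqref{acc}, $\|f_A\|_2=o(\lambda\sqrt s)$ uniformly over sets with $|A|=O(s)$. Also $\|f\|_2=O(\lambda\sqrt s)$, and $\|L_Ax\|_2\le c_0\|x_A\|_2$ for all $A$ and $x$.

\begin{lemma}[Screening]\label{screen}
Let $N$ be large enough. There are $\eta=\eta(c_0,\epsilon,N)>0$ and random sets $\cG\supset\cC_0$ and $\cR$ such that $\cC\subset\cG\cup\cR$, $|\cG|=O(s)$ w.h.p., and
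\begin{equation}\label{spread}
P(A\subset\cR)\le p^{-\eta|A|}\quad\text{for every fixed set }A.
\end{equation}
Furthermore $L_\cC T_t=\beta_\cC+b_t+L_\cC z_t$ for all $t$, where w.h.p.
\begin{equation}\label{bias}
\|\beta-\beta_\cC\|_2+\max_t\|b_t\|_2\le C\lambda\sqrt s/N .
\end{equation}
\end{lemma}

\begin{proof}
Put $P_t=I_p-ML_{\cC_{t-1}}$, so that $\|P_t\|_{\op}\le1+c_0^2$. For $1\le t\le N$ define
\[
\cG_t=\{j:|(P_t(\Lambda\beta+e_t))_j|>\lambda/(2N)\},\qquad
\cR_t=\{j:|(P_tz_t)_j|>\lambda/(2N)\}.
\]
Take $\cG=\cC_0\cup\bigcup_t\cG_t$ and $\cR=\bigcup_t\cR_t$. Then $\cC\subset\cG\cup\cR$. Since $\|\Lambda\beta+e_t\|_2=O(\lambda\sqrt s)$ w.h.p., we have $|\cG|=O(s)$ w.h.p.

If a nonempty $A$ lies in $\cR_t$, some sign vector $x$ supported on $A$ has $x'P_tz_t>|A|\lambda/(2N)$. By Lemma~\ref{score}, given the earlier folds this has probability at most $2^{|A|}p^{-2\eta|A|}$, where $\eta=c\epsilon/N^3$. Sum over the assignments of the elements of $A$ to the $N$ rounds. This gives $P(A\subset\cR)\le(2Np^{-2\eta})^{|A|}$, which proves \eqref{spread}. In particular $E\|f_\cR\|_2^2\le p^{-\eta}\|f\|_2^2$, so
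\begin{equation}\label{f}
\|f_{\cC\cup\cS}\|_2=o_p(\lambda\sqrt s).
\end{equation}

Let $h_t=\beta-L_{\cC_t}M\beta$. This is the residual of the $M$-orthogonal projection of $\beta$ on the vectors supported on $\cC_t$. The vector $g=Mh_{t-1}=P_tM\beta$ vanishes on $\cC_{t-1}$, and $h_{t-1}$ is supported on $\cS\cup\cC_{t-1}$. Hence $\|h_{t-1}\|_M^2=h_{t-1}'g_\cS$, which implies
\[
\|g_\cS\|_2^2\ge\|h_{t-1}\|_M^2/c_0 .
\]
Next, $P_tT_t-g=P_t(f+e_t+z_t)$. Its restriction to $\cS$ has norm $o_p(\lambda\sqrt s)$, by \eqref{f} and $E\|(P_tz_t)_\cS\|_2^2=O(sv_n)$. The definition of $\cC_t$ then gives $\|g_{\cS\setminus\cC_t}\|_2\le2\lambda\sqrt s/N$ w.h.p. Therefore
\begin{align*}
\|h_t\|_M^2\le\|h_{t-1}-g_{\cC_t}/c_0\|_M^2&\le\|h_{t-1}\|_M^2-\|g_{\cC_t}\|_2^2/c_0\\
&\le(1-c_0^{-2})\|h_{t-1}\|_M^2+4\lambda^2s/(c_0N^2).
\end{align*}
If $(1-c_0^{-2})^NK^2\le N^{-2}$, iteration gives $\|h_N\|_2\le C\lambda\sqrt s/N$. Now \eqref{bias} follows from \eqref{f} and the identities
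\[
\beta-\beta_\cC=(h_N)_{\cC^c},\qquad b_t=-(h_N)_\cC+L_\cC(f+e_t).\qedhere
\]
\end{proof}

\begin{lemma}[Blocks]\label{blocks}
If $k\ge2/\eta$ and $\theta\le1/(2k^2)$, then $|F_0|=O(s)$ w.h.p.
\end{lemma}

\begin{proof}
Each row of $M$ has norm at most $c_0$, so the graph has degree at most $d=c_0^2/\theta^2$. It has at most $p\,k!\,d^k$ connected sets of size $k+1$. By \eqref{spread}, w.h.p.\ none of them lies in $\cR$.

Remove the vertices of $\cG$ from the blocks that meet $\cG$. What remains consists of at most $d|\cG|$ connected subsets of $\cR$. These blocks therefore have total size at most $(1+dk)|\cG|$. Every other block lies in $\cR$, avoids $\cC_0$ and has size at most $k$. It remains to count those that violate the condition on $W$.

Fix $j$ and let $x_l=\theta^{-2}M_{jl}^2\,1\{|M_{jl}|\le\theta\}$. Then $x_l\in[0,1]$ and $\sum_lx_l\le d$. Expanding the product and using \eqref{spread} and convexity,
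\[
E\,p^{\eta\sum_{l\in\cR}x_l}=E\prod_l\big[1+(p^{\eta x_l}-1)1\{l\in\cR\}\big]
\le\prod_l\big[1+(p^{\eta x_l}-1)p^{-\eta}\big]\le\prod_l(1+x_l)\le e^d .
\]
Thus $\sum_{l\in\cR}x_l>k$ has probability at most $e^dp^{-2}$, and w.h.p.\ this occurs for no $j$.

Every nonzero entry of $W$ is an entry of $M$ of absolute value at most $\theta$. So each block $A$ of size at most $k$ satisfies
\[
\|W_{A\cC}\|_F^2\le k^2\theta^2+\|M_{A\cG}\|_F^2\le\theta/2+\|M_{A\cG}\|_F^2 .
\]
Since $\sum_A\|M_{A\cG}\|_F^2\le c_0^2|\cG|$, at most $2c_0^2|\cG|/\theta$ such blocks have $\|W_{A\cC}\|_F^2>\theta$.
\end{proof}

\section{Proof of Theorems}

\subsection{Proof of Theorem~\ref{th1}}

\begin{proof}
Let $\sigma$ refer to the main fold. Both $D$ and $M_{\cC\cC}$ are positive semidefinite with norm at most $c_0$, so $\|W\|_{\op}\le c_0$.

\emph{Noise in a regular block.} Condition on folds $1,\dots,N$ and put $\zeta=L_\cC z_0$. Let $A$ be regular, and let $x$ be supported on $A$ with $\|x\|_M=1$. Since $(D+W)\zeta=(z_0)_\cC$,
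\[
x'M\zeta_A=(x-L_\cC Wx)'z_0,\qquad\|x-L_\cC Wx\|_\Lambda\le1+o(1)+c_0^2\sqrt\theta ,
\]
where we used \eqref{acc}. Choose $\theta$ with $c_0^2\sqrt\theta\le\epsilon/4$. Given $\sigma$, the variable $x'M\zeta_A$ is then sub-Gaussian with variance proxy $(1+\epsilon/3)^2\sigma^2$.

There is a net of such vectors $x$, of size depending only on $k$ and $\epsilon$, with $\|\zeta_A\|_M\le(1+\epsilon/3)\max_xx'M\zeta_A$. As $(1+\epsilon/3)^2<1+\epsilon$,
\begin{equation}\label{mgf}
E\exp\big[\|\zeta_A\|_M^2/\{2(1+\epsilon)^2\sigma^2\}\big]=O(1).
\end{equation}
The sum of these exponentials over all regular blocks is therefore at most $p\log p$ w.h.p. Hence, simultaneously for all $i$, the $\lceil i/2\rceil$-th largest value of $\|\zeta_A\|_M$ is at most
\begin{equation}\label{order}
(1+\epsilon)\sigma\sqrt{2\log\{2p(\log p)/i\}}\le q_i-\epsilon\lambda/2 .
\end{equation}
The last inequality holds w.h.p.\ because $|\hat\sigma-\sigma|\sqrt{\log p}+\sigma\sqrt{\log\log p}=o_p(\lambda)$.

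\emph{The block tests.} Each of the $\hat\imath$ selected blocks has $Q_A>q_{\hat\imath}$. By \eqref{order}, at least half of them have $\|(\beta_\cC+b_0)_A\|_M>\epsilon\lambda/2$. Since $\|\beta_\cC+b_0\|_2=O(\lambda\sqrt s)$, we get $\hat\imath=O(s)$. With Lemma~\ref{blocks}, $|F_1|=O(s)$ w.h.p.

Put $x_t=\beta_{\cC\setminus F_t}$. These vectors are supported on $\cS$, because $\cC_0\subset F_0$. At most $s$ unselected regular blocks meet $\cS$. They have distinct ranks $i$ and satisfy $Q_{(i)}\le q_i$. As $q_i$ is decreasing, their values $Q_A^2$ add up to at most $\sum_{i\le s}q_i^2$.

By \eqref{mgf}, the sum of $\|\zeta_A\|_M^2$ over the regular blocks meeting $\cS$ is $O_p(s\sigma^2)=o_p(\lambda^2s)$. Take $N\ge1/\epsilon$. Minkowski's inequality, \eqref{bias} and $\sum_{i\le s}\log(p/i)\le s\log(ep/s)$ give, w.h.p.,
\begin{equation}\label{Dpart}
(x_1'Dx_1)^{1/2}\le(1+\epsilon)\hat\sigma\sqrt{2s\log(ep/s)}+C\epsilon\lambda\sqrt s .
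\end{equation}
Step 5 adds whole blocks, so $x_t'Dx_t\le x_1'Dx_1$ for all $t$.

\emph{The completion.} The vector tested in round $t$ of Step 5 is
\[
r_t+W(L_\cC z_{N+t})_{F_t^c},\qquad\text{where}\quad r_t=Wx_t+W(b_{N+t})_{F_t^c}.
\]
The set $F_t$ and the matrices $W$, $L_\cC$ are independent of fold $N+t$. For $j\in\cC\setminus F_t$, row $j$ of $W$ has norm at most $\sqrt\theta$. The $j$-th noise coordinate is thus conditionally sub-Gaussian with variance proxy $C\theta Nv_n/\epsilon$. Take $\theta\le c\epsilon/N^3$. Then w.h.p.\ all these coordinates are at most $\lambda/(2N)$ in absolute value.

This has two consequences. First, each added block contains a $j$ with $|r_{t,j}|>\lambda/(2N)$. Since $\|r_t\|_2=O(\lambda\sqrt s)$, we get $|F|=O(s)$. Second, $|r_{t,j}|\le2\lambda/N$ for all $j\in\cC\setminus F_{t+1}$.

The differences $x_t-x_{t+1}$ are restrictions of $\beta$ to disjoint sets. So some $t\le N$ has $\|x_t-x_{t+1}\|_2\le K\lambda\sqrt{s/N}$. For this $t$, by \eqref{bias} and $\|x_{t+1}\|_1\le K\lambda s$,
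\begin{align}
x_t'Wx_t&=(x_t-x_{t+1})'Wx_t+x_{t+1}'(Wx_t-r_t)+x_{t+1}'r_t\notag\\
&\le C(K^2N^{-1/2}+KN^{-1})\lambda^2s\le\epsilon^2\lambda^2s,\label{Wpart}
\end{align}
provided $N$ is large in terms of $(c_0,\epsilon)$.

\emph{The refit.} We have $\hat\beta=L_FM\beta+L_F(f+e_{2N+1}+z_{2N+1})$. The second term has norm $o_p(\lambda\sqrt s)$, because $|F|=O(s)$ and $F$ is independent of fold $2N+1$. The first term is the $M$-orthogonal projection of $\beta$ on the vectors supported on $F$. As $F_t\subset F$,
\[
\|L_FM\beta-\beta\|_M\le\|\beta-\beta_{F_t}\|_M\le\|\beta-\beta_\cC\|_M+(x_t'Dx_t+x_t'Wx_t)^{1/2}.
\]
Combining this with \eqref{bias}, \eqref{Dpart} and \eqref{Wpart}, w.h.p.,
\[
\|\hat\beta-\beta\|_M\le(1+\epsilon)\hat\sigma\sqrt{2s\log(ep/s)}+C\epsilon\lambda\sqrt s\le(1+C\epsilon)\sqrt{2v_ns\log(p/s)} .
\]
Here we used $\hat\sigma^2\le\{1+o_p(1)\}v_n/(1-2\epsilon)$ and $\lambda^2\le Cv_n\log(p/s)$.

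The vector $\hat\beta-\beta$ is $O(s)$-sparse, so by \eqref{acc} its $M$-norm and $\Lambda$-norm agree up to a factor $1+o(1)$. Finally, $a\hat\gamma-\gamma^*=(\hat\beta-\beta)+(a-1)\hat\beta$, and the last term has norm $o_p(\lambda\sqrt s)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th2}}

\begin{proof}
Let $\vartheta$ be the angle between $\hat\gamma$ and $\gamma^*$ in the $\Lambda$ inner product. Put
\[
x=\frac\Delta2\cos\vartheta,\qquad w=\frac{\hat t-\hat\gamma'(\mu_1+\mu_2)/2}{\|\hat\gamma\|_\Lambda},\qquad\text{so that}\qquad
R_n=\frac{\Psi(-x+w)+\Psi(-x-w)}2 .
\]
The last fold is independent of $\hat\gamma$. Hence \eqref{basic} and Hoeffding's inequality give $w=O_p(n^{-1/2})$. By Theorem~\ref{th1}, $\vartheta\to0$ in probability. Since $\Delta\sin\vartheta\le\|a\hat\gamma-\gamma^*\|_\Lambda$, w.h.p.,
\[
\frac\Delta2-x=\frac{\Delta\sin^2\vartheta}{2(1+\cos\vartheta)}\le(1+C\epsilon)\frac{v_ns\log(p/s)}{2\Delta}.
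\]
By (C3), the points $x$ and $x\pm w$ lie within $o_p(1/\Delta)$ of $\Delta/2$. In that range, (C4) gives $\psi=\{1+o_p(1)\}\psi(\Delta/2)$ and $|\psi'|=O\{\Delta\psi(\Delta/2)\}$. The terms linear in $w$ cancel in Taylor's formula, so
\[
R_n-R=\{1+o_p(1)\}\psi(\Delta/2)(\Delta/2-x)+O_p\{\Delta\psi(\Delta/2)/n\}.
\]
The last term is $o_p(\cE_n)$, since $\Delta^2/n\le v_n$ and $s\log(p/s)\to\infty$. This proves the first claim.

By (C4), $\psi$ stays above a constant multiple of $\psi(\Delta/2)$ on $[\Delta/2,\ \Delta/2+1/(2c_0^2\Delta)]$. Integrating over this interval gives $\psi(\Delta/2)=O(\Delta R)$. Together with \eqref{basic}, this proves the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{th3}}

\begin{proof}
Replace each coordinate other than the first by its $\Lambda_0$-residual on the first, and then standardize all coordinates. This linear map has a bounded inverse. A linear form in the first new coordinate and $s-1$ others involves only $s$ original coordinates. We may therefore assume $\Lambda_0=\mathrm{diag}(1,\Gamma)$, where $\Gamma$ has unit diagonal and $\|\Gamma\|_{\op}\le c_0^2$. Let $v$ and $\cE_n^0$ be the values of \eqref{En} at $\Delta=\Delta_0$.

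\emph{The prior.} Among the last $p-1$ coordinates choose $s-1$ disjoint groups of size $m=\lfloor(p-1)/(s-1)\rfloor$. Let $h\in\mathbb R^{p-1}$ have one nonzero entry in each group, at a uniform position and equal to $\pm b$ with a uniform sign. All these choices are independent. Set
\[
b^2=2(1-\epsilon)v\log m,\qquad r^2=(s-1)b^2,\qquad\bar h=\Gamma^{1/2}h/r .
\]
Then $r\to0$ by (C3), and $\|\bar h\|_2\le c_0$. The random signs give
\begin{equation}\label{norm}
E(\|\bar h\|_2^2-1)^2\le\frac{2\|\Gamma\|_F^2}{(s-1)^2m^2}=O(1/p).
\end{equation}

Code the two classes as $y=1/2$ and $y=-1/2$, and let $\bar y$ be the mean label in the training data. Put $\kappa=\Delta_0/(nv)$ and $y_0=(1-\kappa\Delta_0)\bar y$, so that $0<\kappa\le1/\Delta_0$ and $|y_0|\le1/2$. Under the parameter $h$, an observation from class $y$ is $(V,Z)\in\mathbb R\times\mathbb R^{p-1}$ with
\[
V=y\Delta_0+\rho G_0,\qquad Z=(y-y_0-\kappa V)\Gamma h+\rho\Gamma^{1/2}G ,
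\]
where $(G_0,G)$ is standard normal. This is a model of the form \eqref{mix}, and $\|\Lambda-\Lambda_0\|_{\op}=O(r)$.

Put $\tilde Z=Z+(y_0+\kappa V)\Gamma h$. The vector $(V,\tilde Z)$ has center $y(\Delta_0,\Gamma h)$ and scatter $\Lambda_0$. Hence Fisher's score and the separation are
\[
L=\Delta_0V+h'\tilde Z,\qquad\Delta^2=\Delta_0^2+r^2\|\bar h\|_2^2 .
\]
As a function of $(V,Z)$, the score $L$ involves $s$ coordinates. Let $\Theta_n$ be this family. Since $\psi$ is decreasing on $(0,\infty)$, we have $\cE_n\le\{1+o(1)\}\cE_n^0$ uniformly on $\Theta_n$.

\emph{The support of $h$ cannot be located.} Let $\pi_j=P(h_j\ne0\mid\text{training data})$. We claim that
\begin{equation}\label{post}
E\sum_j\pi_j^2=o(s).
\end{equation}
Within one group, $\sum_j\pi_j^2\le\max_j\pi_j$, and $E\max_j\pi_j$ is the best probability of guessing the position of the spike. This probability can only increase if we reveal all $\rho_i$, all signs and all other positions.

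The law of the pairs $(\rho_i,V_i)$ does not depend on $h$, so we condition on them. Compare position $j$ with the law $P_0$ that has no spike in this group. Under position $j$, the log likelihood ratio is $N(b^2J/2,\,b^2J)$, where
\[
J=\sum_i\frac{(y_i-y_0-\kappa V_i)^2}{\rho_i^2}=\sum_i\Big\{\frac{(1-\kappa\Delta_0)(y_i-\bar y)}{\rho_i}-\kappa G_{0i}\Big\}^2 .
\]
Let $\tilde n=\sum_i(y_i-\bar y)^2=n_1n_2/n$. Then $1-\kappa\Delta_0=1/(\cI\tilde nv)$, which is zero if $\cI=\infty$. The law of large numbers gives
\[
J=\{1+o_p(1)\}\Big(\frac1{\cI\tilde nv^2}+\frac{\Delta_0^2}{nv^2}\Big)=\frac{1+o_p(1)}{v}.
\]
So $b^2J/2=\{1-\epsilon+o_p(1)\}\log m$, and w.h.p.\ the likelihood ratio at the true position is at most $m^{1-\epsilon/2}$. By a change of measure, any guess $\hat\jmath$ is correct with probability at most
\[
o(1)+m^{-1}\sum_jm^{1-\epsilon/2}P_0(\hat\jmath=j)\le o(1)+m^{-\epsilon/2}.
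\]
This bound is the same for every group, and \eqref{post} follows.

\emph{Excess error of an arbitrary rule.} Represent a rule by a function $\varphi(V,Z)\in[-1,1]$, so that class 1 is chosen with probability $(1+\varphi)/2$. We claim that, uniformly over $\varphi$ and over distributions $\nu$ on $\Theta_n$,
\begin{equation}\label{key}
E_\nu(R_n-R)\ge\frac{r^2\psi(\Delta_0/2)}{4\Delta_0}\Big\{E_\nu\|\bar h\|_2^2-\|E_\nu\bar h\|_2^2-o(1)\Big\}.
\end{equation}
With class densities $f_1,f_2$, we have $R_n-R=\frac14\int\{|f_1-f_2|-\varphi\cdot(f_1-f_2)\}$. Let $f_\rho^0$ be the density of $N(0,\rho^2\Lambda_0)$. Given $\rho$, the difference of the class densities is
\[
2f^0_\rho(V,\tilde Z)\,e^{-\Delta^2/(8\rho^2)}\sinh\{L/(2\rho^2)\}.
\]
It has the sign of $L$ for every $\rho$. Since $|\sinh t|\ge|t|$,
\begin{equation}\label{sinh}
R_n-R\ge E_\rho\Big[\frac{e^{-\Delta^2/(8\rho^2)}}{4\rho^2}\int f_\rho^0(V,\tilde Z)\,(|L|-\varphi L)\,dV\,dZ\Big].
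\end{equation}
Substitute $V=\rho rt/\Delta_0$ and $Z=\rho\Gamma^{1/2}x$. This substitution does not involve $h$. Let $\phi$ and $\phi_{p-1}$ be the standard normal densities in dimensions $1$ and $p-1$. With $\xi=r(y_0/\rho+\kappa rt/\Delta_0)$,
\[
L=\rho r\,(t+\bar h'x+\xi\|\bar h\|_2^2),\qquad
f_\rho^0\,dV\,dZ=\frac r{\Delta_0}\,\phi(rt/\Delta_0)\,\phi_{p-1}(x+\xi\bar h)\,dt\,dx .
\]

Fix $B>0$. The integrand in \eqref{sinh} is nonnegative, so we may restrict it to $\rho\ge\sqrt r$, $|t|\le B$ and $|\bar h'x|\le B$. Uniformly on this region,
\[
\xi\to0,\qquad\frac{\phi(rt/\Delta_0)\,\phi_{p-1}(x+\xi\bar h)}{\phi(0)\,\phi_{p-1}(x)}\to1,\qquad\frac{\Delta^2-\Delta_0^2}{\rho^2}\to0 .
\]
After these replacements, $x$ is standard normal. Since $\|\bar h\|_2\le c_0$, removing the restriction $|\bar h'x|\le B$ changes the integral over $(t,x)$ by at most a number $\epsilon_B$, which tends to zero as $B\to\infty$. Therefore
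\[
R_n-R\ge\frac{r^2}{4\Delta_0}E_\rho\Big[\rho^{-1}\phi\Big(\frac{\Delta_0}{2\rho}\Big)1\{\rho\ge\sqrt r\}\big\{\mathcal L_\rho(\bar h)-\epsilon_B-o(1)\big\}\Big],
\]
where
\[
\mathcal L_\rho(\bar h)=E_x\int_{-B}^B\big\{|t+\bar h'x|-\varphi\cdot(t+\bar h'x)\big\}\,dt .
\]
Average over $\nu$, and use $|\varphi|\le1$ and the identity $\int_{-B}^B|t+w|\,dt=B^2+w^2-(|w|-B)_+^2$. This gives
\[
E_\nu\mathcal L_\rho(\bar h)\ge E_\nu\|\bar h\|_2^2-\|E_\nu\bar h\|_2^2-E(c_0|G_0|-B)_+^2 .
\]

It remains to remove the restriction on $\rho$. In $\psi(t)=E\{\rho^{-1}\phi(t/\rho)\}$, consider the ratio of the contribution of $\{\rho<\sqrt r\}$ to that of $\{\rho\ge\sqrt r\}$. Multiplying both by $e^{t^2/(2r)}$ shows that this ratio is nonincreasing in $t$. At $t=1/(2c_0)$ it tends to zero by dominated convergence, so it also does at $t=\Delta_0/2$. Letting $n\to\infty$ and then $B\to\infty$ proves \eqref{key}.

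\emph{Conclusion.} Given the training data, the rule $\varphi$ is fixed. Let $\mathcal A$ be the set of $h$ with $\|\bar h\|_2^2\ge1-\epsilon$ and $R_n-R\le(1-4\epsilon)\cE_n$. Let $\omega$ be its posterior probability.

If $\omega>0$, apply \eqref{key} with $\nu$ equal to the posterior conditioned on $\mathcal A$. The prefactor in \eqref{key} is $\{1-\epsilon+o(1)\}\cE_n^0$, so
\[
1-4\epsilon\ge(1-\epsilon)(1-\epsilon-\|E_\nu\bar h\|_2^2)-o(1).
\]
Hence $\|E_\nu\bar h\|_2^2\ge\epsilon$ for large $n$. On the other hand $|E_\nu h_j|\le b\pi_j/\omega$, so
\[
\|E_\nu\bar h\|_2^2\le\frac{c_0^2\sum_j\pi_j^2}{(s-1)\omega^2}.
\]
By \eqref{post}, $E\omega^2\to0$ uniformly over rules. Together with \eqref{norm}, this shows that the prior average of $P\{R_n-R\le(1-4\epsilon)\cE_n\}$ tends to zero uniformly over rules. The theorem follows.
\end{proof}

\end{document}
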